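# Decoding an Abstract Equilibrium: On Purification and Thresholding in Random Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents for large games solve a smaller abstraction and then often modify its equilibrium. They drop unlikely actions (thresholding) or keep only the most likely one (purification). Ganzfried, Sandholm and Waugh found by simulation that purification helps in uniformly random $4\times4$ games with $3\times3$ abstractions. Proving such an effect and extending it to larger games was posed as an open problem. We prove it for all large $n\times n$ games and all $k\times k$ abstractions with $\alpha_0n\le k\le n-1$, for any fixed $\alpha_0>0$. If $k/n\to\alpha<1$, the abstract equilibrium loses $(\sin\theta-\theta\cos\theta+o(1))/\sqrt{2n}$ against the true equilibrium, where $\tan\theta-\theta=\pi(\alpha^{-1/2}-1)$. Raising the threshold strictly lowers the limiting loss, and the purified action is an exact best response with probability tending to one. We then treat post-processing as a decoding game against an opponent who may deviate to unmodelled actions. This opponent induces an $\ell_2$ penalty, and the asymptotically minimax order-preserving rule is an explicit truncation followed by normalization.

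## 1 Introduction

A standard way to play a large zero-sum game is to compute an equilibrium strategy $\hat x$ of a smaller abstract game and use it in the original one. Strong poker agents have added a further step (Ganzfried et al., 2012; Brown et al., 2015). *Thresholding* plays
$$q_i\propto\hat x_i\,\mathbf 1_{(\hat x_i>\text{cutoff})},$$
and *purification* plays $\arg\max_i\hat x_i$.

Ganzfried et al. (2012) showed that the benefit is not special to poker. They drew $4\times4$ matrices with independent uniform entries, solved a $3\times3$ submatrix, and played the result against the equilibrium of the full game. Purification raised the average payoff. Ganzfried (2015) lists as open problems a formal proof of this observation and of a refinement by supports, and their generalization to games of arbitrary size. He also points to the lack of any theory for why these heuristics succeed, sometimes without increasing exploitability.

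This paper answers the question for large games.

### 1.1 Motivation and our framework

**First thought.** One might look for the benefit inside the abstraction. None is visible there, since all actions in the support of $\hat x$ earn the same payoff against the abstract opponent. Their probabilities are chosen to make the *opponent* indifferent, so a likely action has no evident claim to be a good one.

**Second thought.** Purification is greedy decoding, and thresholding is truncation sampling. Chen, Hagrass and Klusowski (2024) explained these heuristics for language models through their Decoding Game. They evaluate a decoder against an adversary, solve the adversary's problem first, and find that it leaves a regularized maximization whose solution has a truncated tail.

**Our framework.** A similar mechanism appears twice here. First, in a large random game a best-responding opponent acts as a Euclidean penalty. The equilibrium is therefore *already* a truncated and normalized vector of scores. A large probability reveals a large score, and scores in the abstraction are correlated with scores in the full game. Second, following their approach, we let an adversary distort the true opponent within a budget. This gives another Euclidean penalty and identifies the best way to truncate further.

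### 1.2 Contribution

- **Structure of the equilibrium.** Probabilities and payoff deficits are asymptotically the positive and negative parts of one score (Section 4.1). An exact comparison of pairs of actions extends the ordering to the single most likely action.
- **Purification and thresholding help.** We find the limiting loss at every threshold. We also prove that purification removes all but a vanishing fraction of the expected loss, even when only one action per player is omitted (Section 4.2).
- **A minimax decoder.** We solve the decoding game in closed form among order-preserving rules. Some truncating rule improves on $\hat x$ both in loss and in exploitability by omitted actions (Section 4.3).

The results cover uniform and Gaussian payoffs. Apart from Section 3.3 they require large $n$. We do not prove the numerical inequality at $(n,k)=(4,3)$ or its refinement by supports.

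## 2 Related works

### 2.1 Existing interpretations of post-processing

Waugh et al. (2009) showed that refining an abstraction can make its equilibrium more exploitable. Ganzfried et al. (2012) interpret post-processing as protection against overfitting to the abstraction. They give games in which it helps and games in which it hurts, and their evidence for random games is experimental. We know of no earlier proof of an expected gain in their model.

### 2.2 Random matrix games

Cover (1966) found the probability that a random game has positive value. Berg and Engel (1998) predicted the truncated Gaussian profile of the equilibrium by the replica method. Jonasson (2004) studied the support size, and Cosson and Massoulié (2026) the fluctuations of the value. These works treat one game. We need the joint behavior of a game and a subgame, including one extreme coordinate.

### 2.3 Robustness and regularization

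The passage from an adversary to a regularizer to a truncation rule in Section 4.3 is taken from Chen et al. (2024), whose penalty is of $\ell_\infty$ type. Our tools include Gordon's (1985) inequality, used to locate optimizers as in Thrampoulidis et al. (2015) and Miolane and Montanari (2021). We transfer it to non-Gaussian entries by Lindeberg replacement (Chatterjee, 2006), separating large coordinates as in Oymak and Tropp (2018). Our scores are leave-one-out quantities in the spirit of El Karoui et al. (2013).

## 3 Formulation

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max(z,0)$, $z_-=(-z)_+$, and $M_i$ for row $i$ of a matrix $M$. The empirical law of the entries of $w$ is $\operatorname{emp}(w)$, and $W_2$ is the quadratic Wasserstein distance. The variable $Z$ is standard normal. Vectors indexed by $[k]$ are padded with zeros when necessary. Constants $c,C>0$ may change between lines.

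An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-p})$ for every $p$. All such bounds below are uniform in the indices, so polynomially many of these events may be intersected. We write $X_n\rightsquigarrow x$ if, for each $\delta>0$, $X_n$ is within $\delta$ of $x$ w.o.p. If $\mathbb EX_n^2$ grows at most polynomially, this implies $\mathbb EX_n\to x$.

### 3.2 The game and its abstraction

Let $A$ be an $n\times n$ payoff matrix, with the row player maximizing. The abstraction $B$ is its upper-left $k\times k$ block. By exchangeability, this is equivalent to choosing a random block.

**Assumption 3.1.** The entries are i.i.d. with variance one. Their density is bounded, even, and non-increasing on $[0,\infty)$. Their law is that of $\zeta(Z)$ for a Lipschitz function $\zeta$.

We assume this throughout. It holds for the standard normal law and for the uniform law on $[-\sqrt3,\sqrt3]$, and it makes the entries sub-Gaussian.

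A matrix whose entries have a joint density almost surely has a unique equilibrium. Write $(x,y)$ and $v$ for the equilibrium and value of $A$, and put hats on the corresponding objects for $B$. The *slack* of row $i$ is $s_i=v-A_i\cdot y\ge0$. The loss of a strategy $q$ against the true equilibrium is
$$L(q)=v-q^\top Ay=\sum_iq_is_i .$$
The purified strategy is $e_{\hat\imath}$, where $\hat\imath=\arg\max_i\hat x_i$. The question is whether $\mathbb EL(e_{\hat\imath})<\mathbb EL(\hat x)$.

### 3.3 Reduction to scores

Let $M$ be either matrix, with equilibrium $(x,y)$, value $v$, slacks $s$, and $u=y/\|y\|$. A superscript $-I$ refers to the game with the rows in $I$ deleted. The *score* of row $i$ is
$$g_i=M_i\cdot u^{-i}.$$
The two factors are independent.

**Proposition 3.2.** Almost surely:

(a) $s_i=(v^{-i}-M_i\cdot y^{-i})_+$, and $x_i>0$ if and only if $M_i\cdot y^{-i}>v^{-i}$.

(b) Let $y^\circ$ be the optimal column strategy after rows $i$ and $j$ are replaced by their average. If $x_i\ge x_j$ and $x_i>0$, then $(M_i-M_j)\cdot y^\circ\ge0$.

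Part (b) is useful because $y^\circ$ does not depend on the signs of the entries of $M_i-M_j$. It has a consequence at every size.

**Corollary 3.3.** Rank rows by $x_i-s_i$. For all $2\le k\le n$, the games $A$ and $B$ rank rows $1$ and $2$ in the same order with probability at least $1/2$.

## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 The opponent: implicit regularization

For a nonnegative unit vector $u\in\mathbb R^{m}$, define
$$D(u)=W_2\big(\operatorname{emp}(\sqrt m\,u),\ \operatorname{law}(\sqrt2Z_+)\big).$$

**Theorem 4.1.** Fix $\eta\in(0,1/13]$. Let $M$ be $m\times m'$ with $m,m'\in[N-N^{1-\eta},N]$. Let $\mathcal S(M)$ be the set of mixed strategies $y$ with $\max_iM_i\cdot y\le N^{-1/2-\eta/2}$. Then w.o.p. $|\operatorname{val}(M)|\le N^{-1/2-\eta/2}$, and all $y,y'\in\mathcal S(M)$, with normalizations $u,u'$, satisfy
$$D(u)+\|u\|_\infty+\big|\sqrt{N/\pi}\,\|y\|-1\big|\le CN^{-\eta/4},\qquad\|u-u'\|\le CN^{-\eta/8}.$$

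**Theorem 4.2.** Let $M$ be $N\times N$. W.o.p., for all $i,j$:

(i) $\big|\sqrt{N/\pi}\,s_i-(g_i)_-\big|\le N^{-c}$.

(ii) If $x_i\ge x_j$ and $x_i>0$, then $g_i\ge g_j-N^{-c}$.

Moreover:

(iii) $\frac1N\sum_i\big(Nx_i/\sqrt{2\pi}-(g_i)_+\big)^2\rightsquigarrow0$.

**Implicit regularization.** The proof of Theorem 4.1 compares the column player's problem with maximizing $h\cdot y-\sqrt{N/2}\,\|y\|$ over the simplex, for a Gaussian vector $h$. The second term is the price of facing a best response. It produces the truncated profile.

**The extreme coordinate.** An average statement such as (iii) says nothing about the most likely action. Purification requires (ii), which holds for every pair.

### 4.2 The decoder: thresholding and purification

Suppose $k/n\to\alpha\in(0,1]$. Define $\theta\in[0,\pi/2)$ and $\rho$ by
$$\tan\theta-\theta=\pi(\alpha^{-1/2}-1),\qquad\rho=\cos\theta.\tag{1}$$
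Let $(Z,Z')$ be standard normals with correlation $\rho$. Put
$$\xi_i=\frac{k\hat x_i}{\sqrt{2\pi}},\qquad\ell(z)=\sqrt\pi\;\mathbb E[Z'_-\mid Z=z].$$
For $\alpha<1$ we have $0<\rho<1$. Then $\ell$ is positive, strictly decreasing and strictly convex, and it vanishes at $+\infty$.

**Theorem 4.3.** The empirical law of $\big(\xi_i,\ \mathbf 1_{(\xi_i>0)},\ \sqrt{n/\pi}\,s_i\big)_{i\le k}$ converges in $W_2$, in the sense of $\rightsquigarrow$, to the law of $(Z_+,\mathbf 1_{(Z>0)},Z'_-)$.

**Corollary 4.4.** Let $\alpha<1$ and $t\ge0$. Let $q^t_i\propto\hat x_i\mathbf 1_{(\xi_i>t)}$, with $q^t=\hat x$ if no action survives. Then
$$\sqrt n\,\mathbb EL(q^t)\to\Lambda(t)=\frac{\mathbb E[Z\ell(Z)\mathbf 1_{(Z>t)}]}{\mathbb E[Z\mathbf 1_{(Z>t)}]}.$$
The function $\Lambda$ decreases strictly from $\Lambda(0)=(\sin\theta-\theta\cos\theta)/\sqrt2$ to zero.

Our main result concerns purification.

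**Theorem 4.5.** If $k/n\to\alpha\in(0,1]$, then for every $p<\cot^2\theta$ (every $p$ if $\alpha=1$),
$$\mathbb P(\hat\imath\text{ is not a best response to }y)=O(n^{-p}),\qquad\mathbb EL(e_{\hat\imath})=O(n^{-1/2-p}).$$
For every $\alpha_0\in(0,1)$,
$$\max_{\alpha_0n\le k\le n-1}\ \frac{\mathbb EL(e_{\hat\imath})}{\mathbb EL(\hat x)}\longrightarrow0 .$$
In particular, for large $n$ purification strictly increases the expected payoff for all these $k$.

This covers both natural extensions of the original experiment, $k=n-1$ and $k=\lfloor3n/4\rfloor$.

### 4.3 Generalization to a deviating opponent

A pure action is easy to exploit, so we now allow Nature to move mass $\epsilon$ to columns that the abstraction omitted. Let $\mathcal N(y)$ consist of all strategies $(1-\epsilon)y+\epsilon y'$ with $y'$ supported on $\{k+1,\dots,n\}$. Each is within total variation distance $\epsilon$ of $y$.

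A *decoder* maps $B$ to a strategy $q$ on the support of $\hat x$, with $q_i\ge q_j$ whenever $\hat x_i\ge\hat x_j$. Thresholding, purification, nucleus truncation and temperature scaling are examples. The decoding game is
$$\inf_qR(q),\qquad R(q)=\mathbb E\Big[v-\min_{\tilde y\in\mathcal N(y)}q^\top A\tilde y\Big].$$
Since $-A^\top$ has the law of $A$, we have $\mathbb Ev=0$. The omitted columns are symmetric and independent of $B$. Therefore
$$R(q)=\mathbb E\big[(1-\epsilon)L(q)+\epsilon\,\Omega(q)\big],\qquad\Omega(w)=\mathbb E\max_{j>k}(w^\top A)_j\ \text{ for fixed }w.\tag{2}$$
The term $\mathbb E\Omega(q)$ is the expected exploitability of $q$ by omitted actions.

**Theorem 4.6.** Let $\alpha<1$, $\beta>0$ and $\epsilon=\beta/\sqrt{2\log n}$. Put $w_\tau(z)=(\tau-\ell(z))_+\mathbf 1_{(z>0)}$, and let $\tau>0$ be the unique solution of $\mathbb Ew_\tau(Z)^2=\beta^2/\alpha$. Then $\sqrt n\inf_qR(q)\to\tau$. This limit is attained by
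$$q_i\propto w_\tau(\xi_i),\tag{3}$$
with $q=\hat x$ if all weights vanish.

**Tail truncation.** When $\tau<\ell(0)$, which holds for all small enough budgets, rule (3) discards every action with $\xi_i\le\ell^{-1}(\tau)$. As $\beta\downarrow0$ this cutoff tends to infinity.

**Reweighting.** The surviving probabilities pass through a bounded concave function. This flattening can more than offset the predictability caused by truncation.

**Corollary 4.7.** For each $\alpha<1$ there is $\tau\in(0,\ell(0))$ such that, for large $n$, rule (3) satisfies both $\mathbb EL(q)<\mathbb EL(\hat x)$ and $\mathbb E\Omega(q)<\mathbb E\Omega(\hat x)$.

## 5 Numerical illustration

We ran no simulations. At $\alpha=3/4$, equation (1) gives $\theta\approx0.97$ and $\rho\approx0.57$. The abstract equilibrium then loses about $0.195\,n^{-1/2}$, while the purified strategy loses $O(n^{-0.97})$.

## 6 Conclusion

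In a large random game, equilibrium probabilities rank actions by a score that partly survives abstraction. This explains why thresholding and purification help against the true equilibrium. The optimal amount of truncation is set by how far the opponent may deviate. Small games, abstractions with $k=o(n)$, and deviations to columns inside the abstraction remain to be analyzed.

## A Proofs

Besides textbook inequalities, we use three published results.

- **Gordon's inequality.** Let $G,\gamma,f,h$ have independent standard normal entries. Let $u$ and $z$ range over compact sets, let $\bar u$ be a fixed subvector of $u$, and let $\psi$ be continuous. Then $\min_u\max_z[z^\top G\bar u+\gamma\|z\|\|\bar u\|+\psi(u,z)]$ stochastically dominates $\min_u\max_z[\|\bar u\|f\cdot z-\|z\|h\cdot\bar u+\psi(u,z)]$.
- **Fournier and Guillin.** The empirical law $\mu_N$ of $N$ independent draws from a sub-Gaussian law $\mu$ on $\mathbb R$ satisfies $\mathbb EW_2^2(\mu_N,\mu)\le CN^{-1/2}$.
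- **Cover.** An $m\times m'$ game with i.i.d. symmetric continuous entries has positive value with probability $2^{-(m+m'-1)}\sum_{j<m}\binom{m+m'-1}{j}$.

### A.1 Proof of Proposition 3.2 and Corollary 3.3

(a) If $M_i\cdot y^{-i}<v^{-i}$, the equilibrium of $M^{-i}$ is an equilibrium of $M$. Then $x_i=0$ and $s_i=v^{-i}-M_i\cdot y^{-i}$. Conversely, if $x_i=0$, then $(x,y)$ is an equilibrium of $M^{-i}$, and uniqueness gives $M_i\cdot y^{-i}\le v^{-i}$. Equality has probability zero. Finally, $x_i>0$ forces $s_i=0$.

(b) The merged game has value $v^\circ\le v$. With $Y=M_i-M_j$,
$$v\le x^\top My^\circ\le v^\circ+\tfrac12(x_i-x_j)\,Y\cdot y^\circ .$$
This proves the claim when $x_i>x_j$. If $x_i=x_j$, then $x$ is available in the merged game, so $v^\circ=v$ and $y^\circ=y$. If also $x_i>0$, both rows have zero slack and $Y\cdot y^\circ=0$.

For the corollary, take $\{i,j\}=\{1,2\}$. Given the merged game, $Y$ has a density, so $Y\cdot y^\circ\ne0$ almost surely. Row 1 ranks higher exactly when $Y\cdot y^\circ>0$. This follows from (b) if $x_1+x_2>0$, and from $y^\circ=y$ otherwise.

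Condition on the other rows and on the unordered pairs $\{A_{1j},A_{2j}\}$. The signs of $A_1-A_2$ are then independent and uniform, and both merged strategies are fixed and nonnegative. So the two events that row 1 ranks higher are increasing in the signs, and each has probability $1/2$. Harris's inequality for increasing events finishes the proof. ∎

### A.2 Proof of Theorem 4.1

Let $\mathcal U$ be the set of nonnegative unit vectors in $\mathbb R^{m'}$. Let $\mathcal Z$ be the set of nonnegative unit vectors in $\mathbb R^m$ with entries at most $N^{-1/2}\log N$. We first show that w.o.p.
$$\max_{z\in\mathcal Z}z^\top Mu\ \ge\ \sqrt{m'/8}\,D(u)^2-CN^{1/2-\eta}\qquad\text{for all }u\in\mathcal U.\tag{4}$$
Note that $D$ is $1$-Lipschitz and at most $2$.

**Separating large coordinates.** Let $d=\lceil N^{5/6}\rceil$. For a set $J$ of $d$ columns, write $\bar u=u_{J^c}$. For each $J$ and each $w$ in a $1/N$-net of the unit ball of $\mathbb R^J$, form the class
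$$\mathcal C=\{u\in\mathcal U:\ \|u_J-w\|\le1/N,\ \|\bar u\|_\infty\le d^{-1/2}\}.$$
These classes cover $\mathcal U$, since $J$ can index the $d$ largest entries. There are at most $e^{Cd\log N}$ of them. For a nonempty class put
$$F=\min_{u\in\mathcal C}\max_{z\in\mathcal Z}H(u,z),\qquad H(u,z)=z^\top Mu-\sqrt{m'/8}\,D(u)^2 .$$
The function $F$ is $1$-Lipschitz in $M$ for the Frobenius norm. Assumption 3.1 and Gaussian concentration give $\mathbb P(F<\mathbb EF-t)\le e^{-ct^2}$. Taking $t=N^{5/12}\log N$ permits a union bound over the classes. As $5/12<1/2-\eta$, it remains to show $\mathbb EF\ge-CN^{1/2-\eta}$.

**Replacing entries by Gaussians.** Restrict $\mathcal C$ and $\mathcal Z$ to $1/N$-nets of size $e^{CN\log N}$. This changes $\mathbb EF$ by $O(1)$. With $\lambda=N^{7/12}$, replace the min-max by
$$F_\lambda=-\frac1\lambda\log\sum_u\Big(\sum_ze^{\lambda H(u,z)}\Big)^{-1}.$$
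The error is at most $CN\log N/\lambda$.

An entry of $M$ outside the columns $J$ has coefficient at most $\kappa=(Nd)^{-1/2}\log N$ in $H$. The first three derivatives of $\log\sum_ze^{\lambda H}$ in that entry are cumulants, so the $r$-th is at most $C(\lambda\kappa)^r$ in absolute value. The chain rule then bounds the third derivative of $F_\lambda$ by $C\lambda^2\kappa^3$.

Replace these entries one at a time by standard normals. The first two moments match, so Taylor's theorem bounds the total change of $\mathbb EF_\lambda$ by $CN^2\lambda^2\kappa^3\le CN^{5/12}\log^3N$. We may thus assume that the columns outside $J$ are Gaussian.

**The regularized problem.** Apply Gordon's inequality conditionally on the columns $M_J$. Dropping $\gamma$ costs at most $1$. Extend $h$ to a standard normal vector in $\mathbb R^{m'}$ and use $h_{J^c}\cdot\bar u\le h_+\cdot u$. This gives
$$\mathbb EF\ge\mathbb E\min_{u\in\mathcal C}\Big[\max_{z\in\mathcal Z}z\cdot(M_Ju_J+\|\bar u\|f)-h_+\cdot u-\sqrt{m'/8}\,D(u)^2\Big]-1 .$$

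Within $\mathcal C$, the vector $u_J$ varies by at most $2/N$ and $\|\bar u\|$ by at most $2/\sqrt N$. At expected cost $O(1)$, we may therefore fix $u$ in the first term. The vector $X=M_Ju_J+\|\bar u\|f$ then has i.i.d. symmetric sub-Gaussian entries of variance one. W.o.p. $X_+/\|X_+\|\in\mathcal Z$, and $\mathbb E\|X_+\|\ge\sqrt{m/2}-C$. So the first term has expectation at least $\sqrt{m/2}-C$.

For the other terms, let $Q_u,Q_h,Q$ be the quantile functions of $\operatorname{emp}(\sqrt{m'}u)$, $\operatorname{emp}(\sqrt2h_+)$ and $\sqrt2Z_+$. In $L^2(0,1)$ we have $\|Q_u\|=\|Q\|=1$ and $\|Q_u-Q\|=D(u)$. The rearrangement inequality gives
$$h_+\cdot u\le\sqrt{m'/2}\,\langle Q_h,Q_u\rangle\le\sqrt{m'/2}\,\big(1-\tfrac12D(u)^2+\|Q_h-Q\|\big).$$
The terms in $D(u)^2$ cancel, and $\mathbb E\|Q_h-Q\|\le CN^{-1/4}$. Hence
$$\mathbb EF\ge\sqrt{m/2}-\sqrt{m'/2}-CN^{1/4}\ge-CN^{1/2-\eta},$$
which proves (4).

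**Consequences.** Each $z\in\mathcal Z$ has $\sqrt N/\log N\le\sum_iz_i\le\sqrt N$. Each mixed strategy has $\|y\|\ge N^{-1/2}$. For $y\in\mathcal S(M)$, the left side of (4) is therefore at most $N^{1/2-\eta/2}$, so $D(u)\le CN^{-\eta/4}$.

The largest entry of $u$ is the $L^2$ norm of $Q_u$ on $(1-1/m',1)$. It is at most $D(u)+C\sqrt{\log N/N}$. Since $\int Q=\pi^{-1/2}$,
$$1/\|y\|=\sum_ju_j=\sqrt{m'}\,\big(\pi^{-1/2}+O(D(u))\big).$$
This norm estimate also applies to $(y+y')/2\in\mathcal S(M)$. The parallelogram law then gives $\|y-y'\|^2\le CN^{-1-\eta/4}$, and the bound on $\|u-u'\|$ follows.

Finally, suppose $\operatorname{val}(M)<0$. The optimal $y$ lies in $\mathcal S(M)$, and (4) gives
$$-CN^{1/2-\eta}\le\frac{\operatorname{val}(M)}{\|y\|}\cdot\frac{\sqrt N}{\log N}.$$
So $\operatorname{val}(M)\ge-CN^{-1/2-\eta}\log N$. Applying this to $-M^\top$ gives the upper bound. ∎

### A.3 Proof of Theorem 4.2

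If a vector $w$ is independent of $M_i$, then $|M_i\cdot w|\le\|w\|\log N$ w.o.p. In particular, $|g_i|\le\log N$ w.o.p.

**Lemma A.1.** Let $M$ be $N\times N$, fix $\eta\in(0,1/13]$, and fix a set $I$ of at most $N^{1-\eta}$ rows. W.o.p., $\|u^{-I}-u\|\le N^{-\eta/9}$, and $|g_i-M_i\cdot u^{-I}|\le N^{-\eta/9}$ for all $i\in I$.

*Proof.* For $I'\subseteq I$, every row outside $I$ earns at most $v^{-I'}\le v$ against $y^{-I'}$. So w.o.p. $y$, $y^{-i}$ and $y^{-I}$ all lie in $\mathcal S(M^{-I})$. By Theorem 4.1, their normalizations are within $CN^{-\eta/8}$ of each other. Now use that $u^{-i}-u^{-I}$ is independent of $M_i$. ∎

**Lemma A.2.** Let $\alpha_0n\le k\le n$. Suppose $\phi:\mathbb R^2\to\mathbb R$ satisfies $|\phi(a)-\phi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$. Let $\bar\phi(r)$ be its mean under standard normals with correlation $r$. Then
$$\frac1k\sum_{i\le k}\phi(\hat g_i,g_i)-\bar\phi(\hat u\cdot u)\rightsquigarrow0 .$$

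*Proof.* Partition $[k]$ into blocks of size of order $\sqrt k$. In a block $I$, Lemma A.1 lets us replace $(\hat g_i,g_i)$ by $(A_i\cdot\hat u^{-I},A_i\cdot u^{-I})$. This changes each value of $\phi$ by $o(1)$.

Given the rows outside $I$, these pairs are i.i.d., and their images under $\phi$ are uniformly sub-exponential. By Bernstein's inequality, the block average is within $o(1)$ of its conditional mean w.o.p.

Both weight vectors have entries at most $n^{-c}$ w.o.p. The Lindeberg central limit theorem and uniform integrability put the conditional mean within $o(1)$ of $\bar\phi(\hat u^{-I}\cdot u^{-I})$. This is uniform over such weights, by a subsequence argument. Lemma A.1 and continuity of $\bar\phi$ finish the proof. ∎

We now prove the theorem with $\eta=1/13$.

(i) Proposition 3.2(a) gives $s_i=\|y^{-i}\|\,(v^{-i}/\|y^{-i}\|-g_i)_+$. By Theorem 4.1, w.o.p.
$$|v^{-i}|/\|y^{-i}\|\le N^{-c},\qquad\|y^{-i}\|=\sqrt{\pi/N}\,(1+O(N^{-c})).\tag{5}$$
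Together with $|g_i|\le\log N$, this proves (i).

(ii) Let $I=\{i,j\}$, $Y=M_i-M_j$ and $u^\circ=y^\circ/\|y^\circ\|$. Since $v^\circ\le v$, w.o.p. $y^\circ\in\mathcal S(M^{-I})$, so $\|u^\circ-u^{-I}\|\le N^{-c}$.

Condition on the other rows and on the unordered pairs $\{M_{il},M_{jl}\}$. Both $u^\circ$ and $u^{-I}$ are then fixed, and the signs of $Y$ are independent and uniform. Hoeffding's inequality gives, w.o.p.,
$$|Y\cdot(u^\circ-u^{-I})|\le\|Y\|_\infty\|u^\circ-u^{-I}\|\log N\le N^{-c}.$$
By Lemma A.1, $g_i-g_j=Y\cdot u^\circ+O(N^{-c})$. Apply Proposition 3.2(b).

(iii) Theorem 4.1 for $-M^\top$ shows that $\operatorname{emp}(Nx/\sqrt{2\pi})\rightsquigarrow\operatorname{law}(Z_+)$ in $W_2$. Lemma A.2 with $k=n=N$ shows the same for $\operatorname{emp}(g_+)$. Here we use that a $W_2$-neighborhood of a fixed law contains one specified by the second moment and finitely many bounded Lipschitz test functions. Thus the decreasing rearrangements of $Nx/\sqrt{2\pi}$ and $g_+$ are close in mean square.

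Order the indices by decreasing $x_i$, breaking ties by decreasing $g_i$. By (ii), $g_i\ge g_j-N^{-c}$ whenever $i$ precedes $j$. So the first $i$ scores are at least $g_i-N^{-c}$, and the scores from position $i$ onward are at most $g_i+N^{-c}$. Hence $g_i$ is within $N^{-c}$ of the $i$-th largest score, which proves (iii). ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

Let $r_y=\hat u\cdot u$ and $r_x=\hat x\cdot x/(\|\hat x\|\|x\|)$. Both lie in $[0,1]$. For standard normals with correlation $r=\cos\vartheta$,
$$K(r):=2\,\mathbb E[Z_+Z'_+]=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad K'(r)=1-\frac\vartheta\pi .$$

By Theorems 4.1 and 4.2(iii), the vectors $x/\|x\|$ and $\hat x/\|\hat x\|$ are within $o(1)$ of $g_+/\sqrt{n/2}$ and $\hat g_+/\sqrt{k/2}$. Lemma A.2 with $\phi(z,z')=z_+z'_+$ therefore gives
$$r_x-\sqrt\alpha\,K(r_y)\rightsquigarrow0.$$
The same argument for $-A^\top$ gives $r_y-\sqrt\alpha\,K(r_x)\rightsquigarrow0$.

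The map $\sqrt\alpha K$ sends $[0,1]$ into itself and strictly decreases the distance between distinct points. The two limiting equations thus have exactly one solution, in which $r_x=r_y$ is its fixed point. Rearranging the fixed-point equation gives (1). By compactness,
$$\hat u\cdot u\rightsquigarrow\rho.\tag{6}$$

Lemma A.2 now shows that $\operatorname{emp}\big((\hat g_i,g_i)_{i\le k}\big)\rightsquigarrow\operatorname{law}(Z,Z')$ in $W_2$. Theorem 4.2 converts scores into $\xi_i$ and $s_i$. By Proposition 3.2(a) and (5), $\mathbf 1_{(\xi_i>0)}=\mathbf 1_{(\hat g_i>0)}$ unless $|\hat g_i|\le n^{-c}$, and only a vanishing fraction of indices are exceptions. This proves Theorem 4.3.

For the corollary, write
$$\sqrt nL(q^t)=\frac{\sum_i\xi_i\mathbf 1_{(\xi_i>t)}\sqrt n\,s_i}{\sum_i\xi_i\mathbf 1_{(\xi_i>t)}}.$$
The summands grow at most quadratically and are almost surely continuous under the limit law. So $\sqrt nL(q^t)\rightsquigarrow\Lambda(t)$, and the expectations converge.

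The number $\Lambda(t)$ is the mean of $\ell$ over $(t,\infty)$ for the weight $ze^{-z^2/2}$. It therefore decreases strictly to zero. Finally,
$$\Lambda(0)=\pi\sqrt2\,\mathbb E[Z_+Z'_-]=\frac{\pi}{\sqrt2}\big(K(\rho)-\rho\big)=\frac{\sin\theta-\theta\cos\theta}{\sqrt2}.\qquad∎$$

### A.5 Proof of Theorem 4.5

**Lemma A.3.** Fix $\sigma,p,c>0$. Let $a$ have i.i.d. entries as in Assumption 3.1, and let $w$ be deterministic with $\|w\|_\infty\le n^{-c}$.

- If $\|w\|\le\sigma$, then $\mathbb P(a\cdot w\ge\sigma\sqrt{2p\log n})\le n^{-p+o(1)}$.
- If $\|w\|=\sigma$, this probability is also at least $n^{-p-o(1)}$, and the maximum of $\Theta(n)$ independent copies of $a\cdot w$ has mean $(1+o(1))\sigma\sqrt{2\log n}$.

*Proof.* For $\lambda=O(\sqrt{\log n})$, every $\lambda w_j$ tends to zero. Hence $\log\mathbb Ee^{\lambda a\cdot w}\le(1+o(1))\lambda^2\sigma^2/2$. This gives both upper bounds.

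For the lower bound on the tail, fix $T>0$. Split the coordinates into $J=\lfloor\log n/T\rfloor$ groups, each of squared weight $(1+o(1))\sigma^2/J$. By the central limit theorem, each group sum exceeds $\sigma\sqrt{2p\log n}/J$ with probability $\mathbb P(Z>\sqrt{2pT})+o(1)$. Multiply these probabilities and let $T\to\infty$. Taking $p\uparrow1$ then gives the lower bound on the maximum. ∎

**The purified action.** Fix $\eta\in(0,1/13]$ and put $t=\sqrt{2(1-2\eta)\log n}$. Take $I\subseteq[k]$ of size $\lfloor k^{1-\eta}\rfloor$. Given the other rows, the variables $B_i\cdot\hat u^{-I}$, $i\in I$, are independent. W.o.p. the weights satisfy the hypothesis of Lemma A.3, so each variable exceeds $t$ with probability at least $n^{-1+2\eta-o(1)}$. Thus one of them exceeds $t$ w.o.p. Lemma A.1 and Theorem 4.2(ii) give $\hat g_{\hat\imath}\ge t-1$ w.o.p.

If $s_{\hat\imath}>0$, then $g_{\hat\imath}\le1$ by Proposition 3.2(a) and (5). So, outside an event of superpolynomially small probability, $s_{\hat\imath}>0$ implies that some $i\le k$ satisfies
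$$A_i\cdot(\hat u^{-i}-\rho\,u^{-i})=\hat g_i-\rho g_i\ge t-2 .$$
The vector in parentheses is independent of $A_i$. W.o.p. its entries are at most $n^{-c}$ in absolute value. By Lemma A.1 and (6), its squared norm is at most $1-\rho^2+\eta$ w.o.p. Lemma A.3 and a union bound give
$$\mathbb P(s_{\hat\imath}>0)\le n^{\,1-\frac{1-2\eta}{1-\rho^2+\eta}+o(1)} .$$
As $\eta\downarrow0$, the exponent tends to $-\cot^2\theta$, or to $-\infty$ if $\rho=1$. The bound on $\mathbb EL(e_{\hat\imath})$ follows because $\max_is_i\le Cn^{-1/2}\log n$ w.o.p.

**The unpurified strategy.** When $k/n\to1$, Corollary 4.4 does not apply, and we need a separate lower bound.

**Lemma A.4.** For large $n$ and all $2\le k\le n-1$, $\ \mathbb EL(\hat x)\ge n^{-19}$.

*Proof.* For a bounded, even, unimodal density, a shift by $t$ moves the law by at most $C|t|$ in total variation. A dilation by $1+t$, with $t>0$, moves it by at most $t$.

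Let $b_r=4^{-r}\binom{2r}{r}$. Cover's formula gives $\mathbb P(v^{-1}>0)=(1-b_{n-1})/2$ and $\mathbb P(\hat v^{-1}>0)=(1-b_{k-1})/2$, where the superscript denotes deletion of row 1. Also
$$b_{k-1}-b_{n-1}\ge b_{n-2}-b_{n-1}=\frac{b_{n-2}}{2(n-1)}\ge cn^{-3/2}.$$
Put $\delta=n^{-4}$. Adding $\delta$ to every entry adds $\delta$ to the value, so $\mathbb P(0<v^{-1}\le\delta)\le Cn^2\delta$. Hence the event
$$E=\{\hat v^{-1}\le0,\ v^{-1}>\delta\}$$
has probability at least $cn^{-3/2}$. It does not involve row 1.

Given the other rows, $A_1\cdot y^{-1}$ has variance at most one. It is symmetric and unimodal, as a sum of independent symmetric unimodal variables. So $|A_1\cdot y^{-1}|\le\delta/2$ with probability at least $c\delta$. By the symmetry $A_1\mapsto-A_1$, half of this probability also has $B_1\cdot\hat y^{-1}>0$. On $E$, Proposition 3.2(a) then gives $s_1\ge\delta/2$ and $\hat x_1>0$. Therefore
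$$\mathbb P(s_1\ge\delta/2,\ \hat x_1>0)\ge cn^{-11/2}.\tag{7}$$

It remains to rule out tiny positive values of $\hat x_1$. For $j\ne1$ and $t>0$, form $B'$ by replacing $B_j$ with $(1+t)B_j-tB_1$. The laws of $B$ and $B'$ differ by at most $Cnt$ in total variation.

Suppose $\hat x_1,\hat x_j>0$. Define $x'$ by $x'_j=\hat x_j/(1+t)$ and $x'_1=\hat x_1+tx'_j$, leaving the other entries unchanged. Then $x'^\top B'=\hat x^\top B$ and $B'\hat y=B\hat y$. So $(x',\hat y)$ is the equilibrium of $B'$, and $x'_1>tx'_j>0$. Consequently
$$\mathbb P(\hat x_1>0,\ \hat x_j>0)\le\mathbb P(\hat x_1>t\hat x_j>0)+Cnt,$$
that is, $\mathbb P(0<\hat x_1\le t\hat x_j)\le Cnt$.

Some $\hat x_j$ is at least $1/n$. Taking $t=n^{-8}$ and summing over $j$ gives $\mathbb P(0<\hat x_1\le n^{-9})\le Cn^{-6}$. With (7), we obtain $\mathbb E[\hat x_1s_1]\ge cn^{-11/2-9-4}\ge n^{-19}$. ∎

To finish the proof of the theorem, take any sequence of pairs $(n,k)$ with $\alpha_0n\le k\le n-1$, and pass to a subsequence with $k/n\to\alpha$. If $\alpha<1$, then $\mathbb EL(\hat x)$ has order $n^{-1/2}$ and $\mathbb EL(e_{\hat\imath})=o(n^{-1/2})$. If $\alpha=1$, then $\mathbb EL(e_{\hat\imath})=O(n^{-20})$ and Lemma A.4 applies. In both cases the ratio tends to zero. ∎

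### A.6 Proof of Theorem 4.6 and Corollary 4.7

The map $\tau\mapsto\mathbb Ew_\tau(Z)^2$ is continuous and increases strictly from $0$ to $\infty$, so $\tau$ is well defined. Put $b=\beta/\sqrt\alpha$. We use three properties of $\Omega$ on nonnegative vectors.

1. It is non-decreasing in each coordinate, being convex and even in that coordinate.
2. $\Omega(q)\ge c\|q\|$. Indeed, two omitted columns $a,a'$ give $\Omega(q)\ge\frac12\mathbb E|q\cdot(a-a')|$, and the fourth moment of this sum is $O(\|q\|^4)$.
3. If $\|q\|_\infty\le n^{-c}\|q\|$, then $\Omega(q)=(1+o(1))\sqrt{2\log n}\,\|q\|$, by Lemma A.3.

**Upper bound.** Write $w=w_\tau(Z)$, which is bounded. Since $w\,\ell(Z)=\tau w-w^2$, equation (2), Theorem 4.3 and property 3 show that rule (3) satisfies
$$\sqrt nR(q)\to\frac{\mathbb E[w\,\ell(Z)]+b\sqrt{\mathbb Ew^2}}{\mathbb Ew}=\frac{\tau\,\mathbb Ew-b^2+b^2}{\mathbb Ew}=\tau .$$

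**Lower bound.** Take any sequence of decoders with $\sqrt nR(q)$ bounded. By property 2, $\mathbb E\|q\|\le C\sqrt{\log n/n}$. Let $q'_i=\min(q_i,n^{-3/4})$. At most $n^{3/4}$ entries are changed, so the mass removed is at most $n^{3/8}\|q\|$. This tends to zero in probability.

Put $\psi=kq'$. Write $\langle\cdot\rangle$ for the average over $[k]$, and $|\psi|=\langle\psi^2\rangle^{1/2}$. Then $\langle\psi\rangle\to1$ in probability. By properties 1 and 3, with probability tending to one,
$$\sqrt n\,\epsilon\,\Omega(q)\ge(b-o(1))\,|\psi|.\tag{8}$$

Next let
$$\Delta=\sup_{a\ge0}\big|\big\langle\mathbf 1_{(\xi>a)}\big(\sqrt n\,s-\ell(\xi)\big)\big\rangle\big|.$$
By Theorem 4.3, the averages $\langle\mathbf 1_{(\xi>a)}\sqrt n\,s\rangle$ and $\langle\mathbf 1_{(\xi>a)}\ell(\xi)\rangle$ have the same limit for each $a\ge0$. They are monotone in $a$, and the limit is continuous and vanishes at infinity. Hence $\Delta\to0$ in probability.

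Because $q$ is a decoder, each level set $\{\psi>t\}$ with $t\ge0$ has the form $\{\xi>a\}$ with $a\ge0$. Integrating over the levels up to a constant $T$ gives
$$\sqrt nL(q)\ge\langle\min(\psi,T)\,\ell(\xi)\rangle-T\Delta\ge\langle\psi\,\ell(\xi)\rangle-\frac{\ell(0)}{\sqrt T}|\psi|-T\Delta.\tag{9}$$
The last step uses Cauchy–Schwarz and the fact that $\psi>T$ on at most a $1/T$ fraction of the indices.

Fix $\tau'\in(0,\tau)$. Cauchy–Schwarz also gives
$$\langle\psi\,\ell(\xi)\rangle\ge\tau'\langle\psi\rangle-|\psi|\,|w_{\tau'}(\xi)|,$$
and $|w_{\tau'}(\xi)|$ converges to some $b'<b$. Choose $T$ with $b'+\ell(0)/\sqrt T<b$. Adding (8) and (9), the coefficient of $|\psi|$ is eventually positive. So $\sqrt n\,(L(q)+\epsilon\Omega(q))\ge\tau'-o(1)$ with probability tending to one. The left side is nonnegative and $\epsilon\to0$, so (2) gives $\liminf\sqrt nR(q)\ge\tau'$. Let $\tau'\uparrow\tau$. ∎

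**Proof of Corollary 4.7.** Let $\psi_\tau=w_\tau(Z)/\mathbb Ew_\tau(Z)$ and $\psi_*=\sqrt{2\pi}Z_+$ be the limiting profiles of rule (3) and of $\hat x$. Both have mean one. For either profile $\psi$, Theorem 4.3 and property 3 give
$$\sqrt n\,\mathbb EL\to\mathbb E[\psi\,\ell(Z)],\qquad\sqrt{k/(2\log n)}\;\mathbb E\Omega\to\sqrt{\mathbb E\psi^2}.$$
For $\hat x$, property 3 applies by Theorem 4.1, and $\mathbb E\psi_*^2=\pi$.

As $\tau\downarrow0$, we have $\mathbb E\psi_\tau^2\ge1/\mathbb P(\psi_\tau>0)\to\infty$. At $\tau=\ell(0)$, the function $w_\tau$ is strictly concave on $[0,\infty)$ and vanishes at zero. So on $\{Z>0\}$ the mean-zero difference $\psi_\tau-\psi_*$ changes sign once, from positive to negative, while $\psi_\tau+\psi_*$ is strictly increasing. This gives $\mathbb E\psi_\tau^2<\pi$. Hence there is a largest $\tau_0\in(0,\ell(0))$ with $\mathbb E\psi_{\tau_0}^2=\pi$.

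The unbounded profile $\psi_*$ is not proportional to $w=w_{\tau_0}(Z)$, so Cauchy–Schwarz is strict:
$$\mathbb E[\psi_*\ell(Z)]\ge\tau_0-\mathbb E[\psi_*w]>\tau_0-\sqrt{\pi\,\mathbb Ew^2}=\mathbb E[\psi_{\tau_0}\ell(Z)].$$
For $\tau$ slightly larger than $\tau_0$, the loss is still strictly smaller than that of $\psi_*$, and $\mathbb E\psi_\tau^2<\pi$. ∎
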